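# Freezing Transitions and Sharp Inequalities: $1/f$-Noise, CUE Characteristic Polynomials, and the Hardy–Littlewood–Sobolev Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the full-circle formulae in the freezing scenario of Fyodorov and Keating are extremal. Let $Z_\beta(f)$ be the partition function of Gaussian $1/f$-noise on the circle with an integrable weight $f\ge0$, at or above the freezing temperature ($0<\beta\le1$). For every real $k<1/\beta^2$, $k\neq1$, we find the best possible bound for its $k$th moment in terms of $\int f^q$, where $1/q=1+(1-k)\beta^2$. The constant is the Fyodorov–Bouchaud moment, and equality holds exactly when $f^q$ is a multiple of a Poisson kernel. For integer $k\ge2$ this is the sharp Hardy–Littlewood–Sobolev inequality of Lieb and Beckner. Combined with known limit theorems, it gives sharp lower bounds for the $N\to\infty$ laws of the weighted maximum (for positive continuous weights) and the weighted measure of high points of CUE characteristic polynomials. For $\beta<1$ we also prove the inequality on the two-sphere, where the sharp constant is not explicit.

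## 1. Introduction

Over the past fifteen years, the large values of characteristic polynomials have come to be understood through the statistical mechanics of logarithmically correlated landscapes. Let $U_N$ be a Haar-distributed unitary (CUE) matrix and let $p_N(\theta)=\det(1-U_Ne^{-i\theta})$. Fyodorov and Keating [1] treated $\int_0^L|p_N|^{2\beta}d\theta$ as a partition function. They predicted limit laws for it, for the measure of the set where $|p_N|>N^x$, and, through freezing at $\beta=1$, for the maximum of $|p_N|$. Their formulae are explicit for the full circle and for a mesoscopic arc, where they rest on [2] and [3] respectively.

Much of this picture has since been proved. The Gaussian formulae were established in [4, 5, 6]. On the full circle, the limits of the partition function and of the measure of high points were obtained in [7] and [8]. The law of the maximum was identified, up to a deterministic shift, in [9, 10].

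Our purpose is to determine what remains of these formulae when the arc is replaced by an arbitrary set, or an arbitrary weight. We show that the full-circle formula survives as an inequality, and that this inequality cannot be improved. Here is the simplest consequence. Write $dm=d\theta/2\pi$, and for a positive continuous $w$ let $\mathcal M(w)$ be the limit in law of $N^{-1}(\log N)^{3/4}\max_\theta w(\theta)|p_N(\theta)|$. Then
$$
\mathbb E\log\mathcal M(w)\ \ge\ \mathbb E\log \mathcal M(1)+\log\int w\,dm, \tag{1}
$$
with equality if and only if $w$ is a multiple of a Poisson kernel
$$
P_a(\theta)=\frac{1-|a|^2}{|e^{i\theta}-a|^2},\qquad |a|<1 .
$$
The elementary bound, found by evaluating at the maximizer of $|p_N|$, gives only $\int\log w\,dm$ in place of the last term.

The closest earlier results come from harmonic analysis. A positive integer moment of the partition function is a Coulomb gas integral. Its sharp bound is the Hardy–Littlewood–Sobolev inequality of Lieb [11] for two particles, and Beckner's multilinear version [12] for more. Those inequalities give no information at the freezing point, where every positive integer moment is infinite. For other real moments, exact answers are known for special power-law weights [3, 6]. To our knowledge the extremal problem over all weights had not been solved.

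We follow the competing symmetries strategy of Carlen and Loss [13], which needs two inputs. The first is Möbius invariance. It comes from a change of measure familiar in Liouville theory [14]. The second is monotonicity under two-point symmetrization. For multiple integrals this goes back to Burchard and Schmuckenschläger and to Morpurgo [15], but a non-integer moment is not such an integral. We use instead the fact that the signs of the odd part of $1/f$-noise form an Ising ferromagnet. The corresponding observation for lattice free fields is used, for example, by Lupu and Werner [16].

The results are collected in Section 2. Section 3 reviews the facts we need about $1/f$-noise and proves the main theorem. Section 4 transfers it to characteristic polynomials, and Section 5 treats the two-dimensional free field. A lattice approximation is justified in Appendix A. All our statements about $p_N$ concern limit laws, and we make no claim about $\zeta(1/2+it)$.

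## 2. Summary of results

### 2.1. Moments of the weighted partition function

Let $v_n$ be independent standard complex Gaussians. The $1/f$-noise and its covariance are
$$
V(\theta)=\sum_{n\ge1}\frac{v_ne^{in\theta}+\bar v_ne^{-in\theta}}{\sqrt n},\qquad K(\theta,\theta')=-2\log|e^{i\theta}-e^{i\theta'}| .
$$
Let $V_M$ be the sum over $n<M$. For $0<\beta<1$ put
$$
Z_\beta(f)=\Gamma(1-\beta^2)\lim_{M\to\infty}\int f\,e^{\beta V_M-\frac12\beta^2\mathbb EV_M^2}\,dm, \tag{2}
$$
and let $Z_1=\lim_{\beta\uparrow1}Z_\beta$. With this normalization $Z_\beta(1)$ corresponds to the variable $\mathcal Z_N/\mathcal Z_e$ of [1].

For a random variable $Y\ge0$ write $\|Y\|_k=(\mathbb EY^k)^{1/k}$ when $k\ne0$, and $\|Y\|_0=\exp\mathbb E\log Y$. For a function $f\ge0$ write $\|f\|_q=(\int f^qdm)^{1/q}$, also when $0<q<1$.

**Theorem 1.** *Let $0<\beta\le1$ and $k<1/\beta^2$, with $k\ne1$. Define*
$$
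\frac1q=1+(1-k)\beta^2,\qquad C_k=\Gamma(1-k\beta^2)^{1/k},\qquad C_0=e^{\gamma_E\beta^2},
$$
*where $\gamma_E$ is Euler's constant. For every integrable $f\ge0$ that is not almost everywhere zero,*
$$
C_k\|f\|_q\ \le\ \|Z_\beta(f)\|_k\ \le\ C_k\|f\|_1\qquad(k<1), \tag{3}
$$
$$
C_k\|f\|_1\ \le\ \|Z_\beta(f)\|_k\ \le\ C_k\|f\|_q\qquad(1<k<1/\beta^2). \tag{4}
$$
*If $\|f\|_q<\infty$, then $\|Z_\beta(f)\|_k=C_k\|f\|_q$ if and only if $f^q$ is almost everywhere a multiple of a Poisson kernel.*

The bounds involving $\|f\|_1$ follow from Jensen's inequality. The content of the theorem lies in those involving $\|f\|_q$. For $k=2$, inequality (4) is Lieb's:
$$
\iint\frac{f(\theta)f(\theta')}{|e^{i\theta}-e^{i\theta'}|^{2\beta^2}}\,dm\,dm\le\frac{\Gamma(1-2\beta^2)}{\Gamma(1-\beta^2)^2}\,\|f\|_{1/(1-\beta^2)}^2 .
$$

The exponent $q$ is also optimal. For $f=P_a^{1/q}$ the middle term equals $C_k$. As $|a|\to1$, $\|f\|_r$ tends to infinity if $r>q$ and to zero if $r<q$. So, whatever the constant, $q$ cannot be increased in (3) or decreased in (4).

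### 2.2. Arbitrary sets and the mean free energy

Take $f=\mathbf 1_A$ with $m(A)=\ell>0$. Then
$$
C_k\|f\|_q=\big\|\,\ell^{1+\beta^2}e^{\beta u\sqrt{-2\log\ell}}\,Z_\beta(1)\big\|_k ,
$$
where $u$ is an independent standard Gaussian. This expression combines the two solvable cases of [1]: it is the full-circle variable, with $N$ replaced by $\ell N$, times a lognormal factor of the kind found there for mesoscopic arcs. Theorem 1 says that it bounds the moments for every measurable set, of any size.

The case $k=0$ concerns the mean free energy. For every probability density $w$ with $w^{1+\beta^2}$ integrable,
$$
\mathbb E\log Z_\beta(w^{1+\beta^2})\ \ge\ \mathbb E\log Z_\beta(1)=\gamma_E\beta^2,\qquad 0<\beta\le1. \tag{5}
$$
The weight $w^{1+\beta^2}$ is what results from replacing $N$ by a local value $Nw(\theta)$ in the scale $N^{1+\beta^2}$. Formally, the term of order $\beta^2$ in (5) is the logarithmic Hardy–Littlewood–Sobolev inequality.

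### 2.3. The maximum of CUE characteristic polynomials

**Corollary 2.** *For every positive continuous $w$ and every real $s<2$,*
$$
\|w\|_{4/(4-s)}\ \le\ \frac{\|\mathcal M(w)\|_s}{\|\mathcal M(1)\|_s}\ \le\ \|w\|_2 . \tag{6}
$$
*Equality holds on the left if and only if $w^{4/(4-s)}$ is a multiple of a Poisson kernel.*

The range $s<2$ covers all finite moments of $\mathcal M(w)$, and $s=0$ gives (1). This corollary uses the limit theorems of [9, 10], which are stated in Section 4.

### 2.4. The measure of high points

For $0<x<1$ let $\mu_e(x)=\mathbb P(|p_N(0)|>N^x)/\Gamma(1-x^2)$. This is the typical measure of high points in [1].

**Corollary 3.** *Let $0<x<1$ and let $f\ge0$ be integrable and not almost everywhere zero. The limit in law of*
$$
\frac1{\mu_e(x)}\int f\,\mathbf 1\{|p_N|>N^x\}\,dm
$$
*satisfies (3) and (4) with $\beta=x$, with the same cases of equality. So does the limit in law of $\Gamma(1-x^2)\int f|p_N|^{2x}dm\big/\mathbb E|p_N(0)|^{2x}$.*

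### 2.5. The two-dimensional Gaussian free field

On the unit sphere $S^2$, with normalized area $m$, let $V$ be the free field of zero spatial mean with covariance $K(x,y)=-4\log|x-y|+4\log2-2$. Freezing again occurs at $\beta=1$. For $\beta<1$ let $\widehat Z_\beta$ be the multiplicative chaos of $\beta V$ with mean $m$.

**Theorem 4.** *For $0<\beta<1$, the inequalities (3) and (4) hold for $\widehat Z_\beta$, with the same $q$ and with $C_k$ replaced by $\|\widehat Z_\beta(1)\|_k$. The bounds involving $\|f\|_q$ are attained when $f^q$ is the Jacobian of a conformal map of $S^2$.*

## 3. Statistical mechanics of $1/f$-noise with a weight

### 3.1. Background

We use the following known facts. The index $\beta$ is often omitted.

**(A)** For $\beta<1$, formula (2) defines a random measure with mean $\Gamma(1-\beta^2)m$, whose law is invariant under rotations and reflections [17]. If $h$ lies in the Cameron–Martin space, for example if it is smooth with zero mean, then
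$$
\text{replacing }V\text{ by }V+h\text{ replaces }Z(f)\text{ by }Z(fe^{\beta h}). \tag{7}
$$
For any Gaussian field, there is at most one random measure that is a function of the field, has a given finite mean measure, and obeys this shift rule [18, Corollary 5].

**(B)** As $\beta\uparrow1$, the measures $Z_\beta$ converge weakly, in probability, to a multiple $Z_1$ of the critical chaos [19]. The invariances and (7) pass to the limit.

**(C)** For $0<\beta\le1$, the total mass $Z_\beta(1)$ has the law of $\mathcal E^{-\beta^2}$, where $\mathcal E$ is a standard exponential variable [2, 4, 5]. Hence $\|Z_\beta(1)\|_k=C_k$.

A rotation-invariant finite measure is a multiple of $m$. Therefore
$$
\mathbb E\big[Z(f)/Z(1)\,\big|\,Z(1)\big]=\int f\,dm . \tag{8}
$$
The conditional Jensen inequality now gives the bounds involving $\|f\|_1$ in Theorem 1.

By (8) and (C), the map $f\mapsto Z_\beta(f)$ is continuous from $L^1$ to convergence in probability, uniformly in $\beta\le1$. It follows from (B) that
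$$
Z_\beta(f_\beta)\to Z_1(f)\ \text{ in probability, if }\beta\uparrow1\text{ and }f_\beta\to f\text{ in }L^1. \tag{9}
$$

Fix $\beta$ and $k$. For a probability density $w$ with $w^{1/q}$ integrable, put
$$
\Psi(w)=\|Z(w^{1/q})\|_k .
$$
By homogeneity, we must show that the Poisson kernels are exactly the minimizers of $\Psi$ when $k<1$, and exactly its maximizers when $k>1$.

### 3.2. The weighted landscape I: Möbius invariance

Let $\phi$ be a Möbius map of the circle, of either orientation. Its Jacobian $J=|\phi'|$ is a Poisson kernel, and every Poisson kernel arises in this way. Write $\phi^*w=J\cdot(w\circ\phi)$.

**Lemma 5.** $\Psi(\phi^*w)=\Psi(w)$.

*Proof.* The transformation rule for chords gives
$$
K(\phi\theta,\phi\theta')=K(\theta,\theta')-\log J(\theta)-\log J(\theta'). \tag{10}
$$
Put $W=\int VJ\,dm$ and $\sigma=\int J\log J\,dm$. Integrate (10) against $J(\theta')dm(\theta')$. The left side gives zero, so
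$$
\mathbb E[V(\theta)W]=\log J(\theta)+\sigma,\qquad \mathbb EW^2=2\sigma . \tag{11}
$$
By (10) and (11), the fields $V\circ\phi$ and $V-W$ have the same covariance.

Let $\beta<1$. By the uniqueness in (A), the chaos of $V\circ\phi$ with mean $\Gamma(1-\beta^2)m$ is $J^{-1}$ times the pull-back of $Z$. The chaos of $V-W$ with that mean is $e^{-\beta W}J^{\beta^2}Z$: this measure obeys the shift rule, and (11) shows that its mean is correct. Hence
$$
Z(f)\overset{\rm law}=e^{-\beta W}Z\big(J^{1+\beta^2}f\circ\phi\big). \tag{12}
$$
By (9), this also holds at $\beta=1$.

For $k=0$, take logarithms in (12) and use $\mathbb EW=0$. For $k\neq0$, take $k$th moments. By the Cameron–Martin formula, the factor $e^{-k\beta W}$ multiplies the expectation by $e^{k^2\beta^2\sigma}$ and shifts $V$ by $-k\beta(\log J+\sigma)$. By (7), the factors containing $\sigma$ cancel, leaving
$$
\mathbb EZ(f)^k=\mathbb EZ\big(J^{1+\beta^2-k\beta^2}f\circ\phi\big)^k .
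$$
The exponent of $J$ is $1/q$. ∎

In particular $\Psi(P_a)=\Psi(1)=C_k$.

### 3.3. The weighted landscape II: an Ising ferromagnet

Let $M$ be even. Divide the circle into cells $I_j=[2\pi j/M,2\pi(j+1)/M)$ with midpoints $\theta_j$. The vector $(V_M(\theta_j))_j$ has covariance
$$
\sum_{n=1}^{M-1}\Big(\frac1n+\frac1{M-n}\Big)e^{in(\theta_i-\theta_j)} .
$$
This matrix annihilates constants and has eigenvalue $M^2/(n(M-n))$ on the $n$th Fourier mode. Parseval's identity, applied to $n$ consecutive ones, gives
$$
\sum_{j=1}^{M-1}\frac{\sin^2(\pi nj/M)}{\sin^2(\pi j/M)}=n(M-n).
$$
So the vector has density proportional to $e^{-Q/2}$ on the hyperplane of zero sum, where
$$
Q(y)=\sum_{i<j}\frac{(y_i-y_j)^2}{2M^2\sin^2\frac12(\theta_i-\theta_j)} .
$$

Let $H=(0,\pi)$. For $\theta_i\in H$ put $V_i^\pm=\frac12(V_M(\theta_i)\pm V_M(-\theta_i))$. The form $Q$ is invariant under reflection, and the zero-sum constraint involves only $V^+$. Hence $V^+$ and $V^-$ are independent. The density of $V^-$ is proportional to $\exp\big(-\sum_id_i(V_i^-)^2+\sum_{i<j}b_{ij}V_i^-V_j^-\big)$ for certain $d_i$, with
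$$
b_{ij}=\frac{\sin\theta_i\sin\theta_j}{M^2\sin^2\frac12(\theta_i-\theta_j)\,\sin^2\frac12(\theta_i+\theta_j)}\ \ge\ \frac{\sin\theta_i\sin\theta_j}{M^2}. \tag{13}
$$
Given $V^+$ and the moduli $|V_i^-|$, the signs $\epsilon_i$ of the $V_i^-$ therefore form a ferromagnet in zero field.

**Lemma 6.** *Let signs $\epsilon_i=\pm1$ have law proportional to $\exp\sum_{i<j}c_{ij}\epsilon_i\epsilon_j$, with all $c_{ij}\ge0$.*

*(a) Every monomial in the $\epsilon_i$ has non-negative expectation.*

*(b) If $|t_i|\le t_i'$ for all $i$ and $F$ is concave, then $\mathbb EF(\sum t_i'\epsilon_i)\le\mathbb EF(\sum t_i\epsilon_i)$.*

*Proof.* We use the Fortuin–Kasteleyn expansion [20]. Write
$$
e^{c\epsilon\epsilon'}=e^{-c}+(e^c-e^{-c})\mathbf 1\{\epsilon=\epsilon'\}
$$
and multiply out. The law becomes a mixture, over partitions into blocks $B$, of laws under which each block carries one sign $\eta_B$, and the $\eta_B$ are independent and uniform.

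Under each such law a monomial has expectation $0$ or $1$. This proves (a), which is Griffiths' first inequality. The function $\mathbb EF(\sum_Bs_B\eta_B)$ is concave and even in each $s_B$, so it is non-increasing in each $|s_B|$. Since $|\sum_{i\in B}t_i|\le\sum_{i\in B}t_i'$, part (b) follows. ∎

Let $f\ge0$ be integrable. Write $f=f_0+g$ with $f_0$ even and $g$ odd. Let $g^\sharp$ be the odd function equal to $|g|$ on $H$. The *polarization* $f^\sharp=f_0+g^\sharp$ places the larger of the two values $f(\pm\theta)$ in $H$.

**Proposition 7.** *For $0<\beta\le1$ and $t>0$,*
$$
\mathbb E\min(Z(f^\sharp),t)\le\mathbb E\min(Z(f),t). \tag{14}
$$

*Proof.* Let $\beta<1$, and define
$$
Z^M(f)=\kappa_M\sum_je^{\beta V_M(\theta_j)}\int_{I_j}f\,dm,\qquad\kappa_M=\Gamma(1-\beta^2)e^{-\frac12\beta^2\mathbb EV_M^2}.
$$
Condition on $V^+$ and the $|V_i^-|$. Then $Z^M(f_0)$ is fixed, while for any odd $g$
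$$
Z^M(g)=\sum_{\theta_i\in H}\epsilon_i\,r_i\int_{I_i}g\,dm,\qquad r_i=2\kappa_Me^{\beta V_i^+}\sinh(\beta|V_i^-|)\ge0 . \tag{15}
$$
Lemma 6(b) gives (14) for $Z^M$. Let $M\to\infty$, using Appendix A. The case $\beta=1$ follows from (9). ∎

For $z>0$ we have the representations
$$
\begin{aligned}
z^k&=k(k-1)\int_0^\infty\big(t-\min(z,t)\big)t^{k-2}dt&&(k<0),\\
\log z&=\int_0^\infty\big(\min(z,t)-\min(1,t)\big)t^{-2}dt,\\
z^k&=k(1-k)\int_0^\infty\min(z,t)\,t^{k-2}dt&&(0<k<1),\\
z^k&=k(k-1)\int_0^\infty\big(z-\min(z,t)\big)t^{k-2}dt&&(k>1).
\end{aligned}
$$
When $k>1$ we have $\beta<1$, so $Z(f)$ and $Z(f^\sharp)$ have the same finite mean. Polarization commutes with positive powers. Thus, whenever the quantities are finite and non-zero,
$$
\Psi(w^\sharp)\le\Psi(w)\quad(k<1),\qquad\Psi(w^\sharp)\ge\Psi(w)\quad(k>1). \tag{16}
$$
Equality in (16) forces equality in (14) for every $t$, with $f=w^{1/q}$. In that case $Z(f)$ and $Z(f^\sharp)$ have the same law.

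### 3.4. The weighted landscape III: competing symmetries

We now prove the inequalities of Theorem 1. We take $k<1$. For $k>1$, reverse every inequality between values of $\Psi$.

Let $\mathcal W_A$ be the set of probability densities with $A^{-1}\le w\le A$. On this set $Z(w^{1/q})$ lies between two fixed multiples of $Z(1)$. By Section 3.1 and dominated convergence, $\Psi$ is continuous on $\mathcal W_A$ in the $L^1$ norm.

Pass to the line by $x=\tan(\theta/2)$. Then $dm=\rho(x)dx$ with $\rho(x)=1/(\pi(1+x^2))$, and $w$ becomes the density $\tilde w=w\rho$. The translations and reflections of the line are Möbius maps, and they act on $\tilde w$ in the ordinary way. Since $\rho$ is even, $w\mapsto w^\sharp$ is polarization of $\tilde w$ about $x=0$. By Lemma 5 and (16), polarizing $\tilde w$ about any point, towards either side, does not increase $\Psi$.

Let $Rw$ be the density on the circle corresponding to the symmetric decreasing rearrangement of $\tilde w$. This rearrangement is an $L^1$ limit of iterated polarizations towards half-lines containing the origin [21]. Such polarizations fix $\rho$ and preserve pointwise order, so they preserve $\mathcal W_A$. Therefore
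$$
Rw\in\mathcal W_A,\qquad\Psi(Rw)\le\Psi(w). \tag{17}
$$

Fix $w\in\mathcal W_A$ and consider
$$
\mathcal K=\{v\in\mathcal W_A:\ Rv=v,\ \Psi(v)\le\Psi(w)\}.
$$
This set contains $Rw$. It is compact in $L^1$, by Helly's selection theorem and dominated convergence. Choose $w_0\in\mathcal K$ maximizing
$$
I(v)=\int\sqrt v\,dm=\int_{\mathbb R}\sqrt{\tilde v}\,\sqrt\rho\,dx .
$$
The function $\sqrt\rho$ is strictly symmetric decreasing. So $I(Rv)\ge I(v)$, with equality only if $Rv=v$ [22, Theorem 3.4].

Let $D$ be any rotation of the circle. By (17), $RDw_0\in\mathcal K$, and hence
$$
I(RDw_0)\le I(w_0)=I(Dw_0).
$$
It follows that $RDw_0=Dw_0$. Every rotation of $w_0$ is thus an even function, which forces $w_0=1$. Since $w_0\in\mathcal K$, we obtain $C_k=\Psi(1)\le\Psi(w)$.

This proves the inequality for weights bounded above and away from zero. For general $f$, apply it to $\min(f,A)+\delta$. Let $\delta\downarrow0$ and then $A\uparrow\infty$, using monotone or dominated convergence. When $k\le0$, the first limit supplies the integrability needed for the second. This proves (3) and (4).

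Taking $k<0$ shows also that $Z(f)>0$ almost surely whenever $f\ge0$ is not almost everywhere zero.

### 3.5. The weighted landscape IV: the cases of equality

We need to know when polarization is strict. At the freezing point there is no second moment to compare, so we use the margin of positivity in (13).

**Proposition 8.** *Let $0<\beta\le1$. If $Z(f)$ and $Z(f^\sharp)$ have the same law, then the odd part $g$ of $f$ satisfies $g\ge0$ almost everywhere on $H$, or $g\le0$ almost everywhere on $H$.*

*Proof.* Let $g_1$ and $g_2$ be the odd functions that equal the positive and negative parts of $g$ on $H$. Thus $f=f_0+g_1-g_2$ and $f^\sharp=f_0+g_1+g_2$. For $\lambda>0$ put
$$
Y_\lambda=e^{-\lambda Z(f_0)}\sinh(\lambda Z(g_1))\sinh(\lambda Z(g_2)).
$$
Since $|g_1|+|g_2|\le f_0$, we have $|Y_\lambda|\le1$. Reflecting $V$ fixes $Z(f_0)$ and changes the signs of $Z(g_1)$ and $Z(g_2)$. Hence
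$$
2\,\mathbb EY_\lambda=\mathbb Ee^{-\lambda Z(f^\sharp)}-\mathbb Ee^{-\lambda Z(f)}=0 . \tag{18}
$$
We first strengthen this to
$$
\mathbb E[Y_\lambda\mid\mathcal O]=0, \tag{19}
$$
where $\mathcal O$ is the $\sigma$-algebra generated by the odd part of $V$.

For an odd trigonometric polynomial $\psi$ let
$$
X(\psi)=\frac12\int\psi V\,dm,\qquad X_M(\psi)=\frac1M\sum_{\theta_i\in H}\psi(\theta_i)V_i^- .
$$
Then $X_M(\psi)\to X(\psi)$ in every $L^r$, $r<\infty$. Abbreviate $X=X(\sin)$ and $X_M=X_M(\sin)$. We claim that if $|\psi|\le\sin$ on $H$, then
$$
\big|\mathbb E[e^{-X^2/2}X(\psi)^nY_\lambda]\big|\le\mathbb E[e^{-X^2/2}X^nY_\lambda],\qquad n=0,1,2,\dots \tag{20}
$$

To see this, let $\beta<1$ and define $Y_\lambda^M$ using $Z^M$. Multiplying the lattice density by $e^{-X_M^2/2}$ lowers $b_{ij}$ by $M^{-2}\sin\theta_i\sin\theta_j$. By (13) the couplings remain non-negative. Condition on $V^+$ and the $|V_i^-|$. By (15), $X_M^nY_\lambda^M$ is an absolutely convergent power series in the signs with non-negative coefficients. These coefficients dominate those of $X_M(\psi)^nY_\lambda^M$ in absolute value. Lemma 6(a) gives (20) on the lattice. Now let $M\to\infty$, and then $\beta\uparrow1$ for the critical case.

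By (18),
$$
0=\mathbb EY_\lambda=\sum_{n\ge0}\frac1{2^nn!}\,\mathbb E[e^{-X^2/2}X^{2n}Y_\lambda].
$$
Each term is non-negative by (20), so each vanishes. For odd $n$ the right side of (20) vanishes by reflection symmetry. Every odd trigonometric polynomial is bounded on $H$ by a multiple of $\sin\theta$. Summing the exponential series, we therefore find $\mathbb E[e^{-X^2/2}Y_\lambda e^{iX(\psi)}]=0$ for every $\psi$. The variables $X(\psi)$ generate $\mathcal O$, so (19) follows.

Suppose now that $g$ takes both signs on subsets of $H$ of positive measure. Choose a closed arc $S\subset H$ on which neither $g_1$ nor $g_2$ vanishes almost everywhere. Choose a smooth odd function $\chi\le1$ with $\{\chi=1\}=S$.

The Cameron–Martin density for the shift $V\mapsto V+T\chi$ is $\mathcal O$-measurable. By (19), $Y_\lambda$ still has mean zero after this shift. Take $\lambda=e^{-\beta T}$. By (7), the effect is to multiply $f_0,g_1,g_2$ in the definition of $Y_1$ by $e^{\beta T(\chi-1)}$. This factor decreases to $\mathbf 1_S$ as $T\to\infty$. Bounded convergence gives
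$$
\mathbb E\big[e^{-Z(f_0\mathbf 1_S)}\sinh Z(g_1\mathbf 1_S)\,\sinh Z(g_2\mathbf 1_S)\big]=0 .
$$
But the integrand is almost surely positive, by the last remark of Section 3.4. This is a contradiction. ∎

We can now finish the proof of Theorem 1. Suppose $\Psi(w)=C_k$. There is a Möbius map $\phi$ such that $v=\phi^*w$ satisfies $\int e^{i\theta}v\,dm=0$ [23]. (Frank and Lieb [24] use the same normalization for the classical inequality.)

Let $D$ be a rotation. By Lemma 5, $Dv$ is extremal, so polarizing it gives equality in (16). By Proposition 8, $Dv(\theta)-Dv(-\theta)$ has one sign on $H$. Its integral against $\sin\theta$ is zero by the normalization, so it vanishes. Every rotation of $v$ is therefore even, and $v=1$. Hence $w$ is a Poisson kernel. The converse was noted after Lemma 5. ∎

## 4. Extreme and high values of CUE characteristic polynomials

### 4.1. High points

For $0<x<1$, each of the random measures
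$$
\frac{|p_N|^{2x}}{\mathbb E|p_N(0)|^{2x}}\,dm,\qquad\frac{\mathbf 1\{|p_N|>N^x\}}{\mathbb P(|p_N(0)|>N^x)}\,dm
$$
converges in law, for the weak topology, to $Z_x/\Gamma(1-x^2)$. The first statement is due to Nikula, Saksman and Webb [7], and the second to Junnila, Lambert and Webb [8].

All these measures have mean $m$. So the convergence of their integrals extends from continuous to integrable test functions. Both limits in Corollary 3 are therefore $Z_x(f)$, and Theorem 1 applies. ∎

### 4.2. The maximum

Divide the circle into arcs of length $2\pi r/N$. For each arc, record its position and the maximum over it of
$$
2\log|p_N|-2\log N+\tfrac32\log\log N .
$$
The largest of these heights is tight. Paquette and Zeitouni show that, as $N\to\infty$ and then $r\to\infty$, the points at bounded height converge to a Poisson process with random intensity proportional to $\mathcal D(d\theta)\,e^{-y}dy$. This is the Poisson approximation theorem of [9, Section 1.3], with the intensity of the heights computed in their proof of Theorem 1.1. Lambert, Najnudel, Paquette and Zeitouni [10, Theorem 1.9] identify the random measure $\mathcal D$ as a constant multiple of the critical chaos.

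The limiting intensity is thus $C\,Z_1(d\theta)e^{-y}dy$ for some constant $C>0$. A positive continuous weight $w$ adds $2\log w(\theta)+o(1)$ to each height. The probability that no point then lies above $\log t$ gives
$$
\mathbb P(\mathcal M(w)^2\le t)=\mathbb E\exp\big(-CZ_1(w^2)/t\big).
$$
Equivalently, $\mathcal M(w)^2$ has the law of $CZ_1(w^2)/\mathcal E$, with $\mathcal E$ an independent standard exponential variable. For $s<2$ it follows that
$$
\frac{\|\mathcal M(w)\|_s}{\|\mathcal M(1)\|_s}=\left(\frac{\|Z_1(w^2)\|_{s/2}}{\|Z_1(1)\|_{s/2}}\right)^{1/2}.
$$
The unknown constant $C$ has cancelled. Apply Theorem 1 with $\beta=1$, $k=s/2$ and $f=w^2$. Then $2q=4/(4-s)$, and Corollary 2 follows. ∎

## 5. The Gaussian free field on the sphere

We prove Theorem 4 by checking the three steps of Section 3. The norms $\|\widehat Z_\beta(1)\|_k$ are positive and finite for $k<1/\beta^2$ [17], and (8) holds by rotation invariance.

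*Conformal invariance.* A conformal map with Jacobian $J$ satisfies $|\phi x-\phi y|^4=J(x)J(y)|x-y|^4$. This gives (10), and the proof of Lemma 5 is unchanged.

*Polarization.* Let $x\mapsto\bar x$ be reflection in the equator. The even and odd parts of $V$ are independent. On a hemisphere the odd part has covariance $2\log(|x-\bar y|/|x-y|)$, so it is a Dirichlet free field. Map the hemisphere conformally onto the unit square. There the odd part is a constant times
$$
\sum_{a,b\ge1}\xi_{ab}\,\frac{\sin\pi ax_1\,\sin\pi bx_2}{\sqrt{\pi^2(a^2+b^2)}},
$$
with independent standard Gaussians $\xi_{ab}$.

Keep the terms with $a,b<M$, and replace $\pi^2(a^2+b^2)$ by $4M^2(\sin^2\frac{\pi a}{2M}+\sin^2\frac{\pi b}{2M})$. On the grid of mesh $1/M$ the result is the discrete Dirichlet free field, whose couplings are non-negative. Extend it to be constant on the square cell centred at each grid point, and oddly to the other hemisphere. Approximate the even part by its averages over caps of radius $1/M$.

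The sum of the two approximations has even variance. Condition on the even part and on the moduli of the odd part. As in (15), the contribution of $f_0$ is then fixed. The contribution of $g$ is $\sum_i\epsilon_it_i$, where $t_i$ is the integral of $g$ over the $i$th cell against a fixed non-negative function. Lemma 6(b) gives (14) for the approximation.

Now restrict to a compact set disjoint from the equator. By the standard estimates for the discrete Green function, the covariances there equal $-4\log\max(|x-y|,1/M)+O(1)$ and converge almost everywhere to $K$. The approximating operators are uniformly bounded from the Cameron–Martin space to $L^2$, and they converge on smooth even functions and on finite sine sums. The argument of Appendix A therefore applies. It gives (14) for $f$ supported away from the equator, and continuity in $L^1$ gives it for all $f$.

*Competing symmetries.* Repeat Section 3.4 with stereographic projection onto $\mathbb R^2$, with $\rho(x)=1/(\pi(1+|x|^2)^2)$, and with half-planes in place of half-lines. Every rotation of the resulting density $w_0$ is symmetric about the polar axis, so $w_0=1$. The equality statement follows from conformal invariance. ∎

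## Appendix A: Convergence of the lattice partition function

We show that $Z^M(f)\to Z(f)$ in $L^1(\mathbb P)$ for $\beta<1$ and integrable $f$.

We use Shamov's approximation theorem [18, Theorem 3]. Let $A_M$ be bounded operators from the Cameron–Martin space to $L^2$ that converge strongly to the inclusion. Suppose that the covariance kernels of $A_MV$ and $V$ are square integrable, that the former converge in measure to the latter, and that the total masses of the normalized exponentials of $\beta A_MV$ are uniformly integrable. The theorem states that the integrals of these exponentials against any integrable $f$ then converge in $L^1(\mathbb P)$ to the integral of $f$ against the chaos of $\beta V$.

Take $A_MV$ to be the step function equal to $V_M(\theta_j)$ on $I_j$. At most two frequencies $|n|<M$ lie in any residue class modulo $M$, so $A_M$ has norm at most $\sqrt2$ on $L^2$. It converges to the identity on trigonometric polynomials of zero mean, and hence strongly. The covariances converge to $K$ off the diagonal.

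Finally, the covariances of $A_MV$ and of $V_M$ both equal
$$
-2\log\max\big(|e^{i\theta}-e^{i\theta'}|,\,1/M\big)+O(1).
$$
The total masses in (2) are bounded in $L^r(\mathbb P)$ for $1<r<1/\beta^2$. By Kahane's convexity inequality [17], so are the $Z^M(1)$. They are therefore uniformly integrable, and the theorem applies.
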